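# HALPERN TYPE ITERATIONS FOR SUBGRADIENT PROJECTIONS WITH UNBOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-Mann iteration with simultaneous subgradient projections for consistent systems of continuous convex inequalities in an infinite-dimensional Hilbert space. The anchor coefficients satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and the subgradients need not be bounded on bounded sets. For finite systems whose solution set has an interior point, we determine exactly which relaxation parameters $\gamma_n$ guarantee strong convergence to the nearest solution. Parameters bounded away from zero do not, while parameters with $\gamma_n\to0$ and $\alpha_n/\gamma_n\to0$ do. No choice of parameters works for all pairs of inequalities if the interior point is dropped, or for all infinite systems even if it is kept.

*2010 Mathematics Subject Classification*: 47H09, 47J25, 90C25.

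*Key words and phrases*: Halpern iteration, Subgradient projection, Demiclosedness, Under-relaxation, Strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $B(x,r)$ is a closed ball, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Given a continuous convex function $\phi:H\to\mathbb R$ with $\{\phi\le0\}\ne\emptyset$ and a selection $\phi'$ of $\partial\phi$, Polyak's subgradient projection [14] is
$$
T_\phi x=x-\frac{\phi(x)}{\|\phi'(x)\|^2}\,\phi'(x)\quad\text{if }\phi(x)>0,\qquad T_\phi x=x\quad\text{otherwise.}
$$

Let $(\phi_k)$ be a finite or countable family of such functions with $S=\bigcap_k\{\phi_k\le0\}\ne\emptyset$, and put $T_k=T_{\phi_k}$. To approximate the projection $P_Su$ of a point $u\in H$, one may combine these mappings with Halpern's anchoring [11]:
$$
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_k\theta_n^kT_kx_n,\qquad x_1\in H.\tag{1.1}
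$$
For a finite family, $\theta_n^k=\theta_k>0$ are fixed weights with sum $1$. For an infinite family we take, as in [12], $\theta_n^k=\lambda_k/\sum_{i\le n}\lambda_i$ for $k\le n$ and $\theta_n^k=0$ for $k>n$, where $\lambda_k>0$ and $\sum\lambda_k<\infty$. We always assume
$$
\alpha_n,\gamma_n>0,\quad\beta_n\ge0,\quad\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty.\tag{1.2}
$$

Anchored methods for quasi-nonexpansive mappings were studied by Yamada and Ogura [15], Maingé [13], and Khatibzadeh and Ranjbar [12]. Their proofs rely on demiclosedness or a similar property, which $T_\phi$ has when $\phi$ is bounded on bounded sets. Bauschke, Chen and Wang [4] showed that $I-T_\phi$ is not demiclosed at $0$ for $\phi(x)=\sum_j j(x^j)^{2j}$ on $\ell^2$. They obtained $P_Su$ by projecting onto a growing intersection of half-spaces. The recent Halpern theory of Barros, Behling, Guigues and Santos [2] does not assume demiclosedness, but is set in $\mathbb R^n$.

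Corollary 6.2 of [12] asserts that (1.1) converges for arbitrary continuous convex functions when $\liminf\gamma_n>0$. Its proof uses demiclosedness where it is not available (Remark 6.1). This suggests the following question.

**Q)** For which parameters does (1.1) converge when the subgradients are not assumed to be bounded?

The answer involves two conditions. By an *interval* we mean a finite interval of positive integers, and we write $\alpha(J)=\sum_{n\in J}\alpha_n$ and $\gamma(J)=\sum_{n\in J}\gamma_n$.

- **(C1)** For all $h,\Gamma>0$ there is $N$ such that every interval $J\subset[N,\infty)$ with $\alpha(J)\ge h$ satisfies $\gamma(J)>\Gamma$.
- **(C2)** For all $\varepsilon,L>0$ there is an interval $J$ with $\alpha(J)\ge L$ and $\max_{n\in J}\gamma_n\le\varepsilon$.

Condition (C1) holds if $\alpha_n/\gamma_n\to0$, a familiar requirement for anchored gradient methods (see, e.g., [8]). Condition (C2) holds if $\gamma_n\to0$, and fails if $\liminf\gamma_n>0$. When $\dim H=\infty$, we prove the following.

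| Class of consistent systems | (1.1) converges to $P_Su$ on the whole class |
|---|---|
| functions bounded on bounded sets | iff (C1) holds |
| $m\ge1$ functions, $\operatorname{int}S\ne\emptyset$ | iff (C1) and (C2) hold |
| $m\ge2$ functions | for no parameters |
| infinitely many functions, $\operatorname{int}S\ne\emptyset$ | for no parameters |

The first row comes from the usual demiclosedness argument and is included for comparison. The second row shows that the customary condition $\liminf\gamma_n>0$ rules out a convergence theorem, and that under-relaxation restores one. For a single function, the interior point may be replaced by strong convergence of the subgradient flow, which covers the example of [4]. We do not settle the case of a single function with no further assumption.

Section 2 collects some lemmas. The convergence theorems are proved in Section 3, and the necessity of (C1) and (C2) in Section 4. Section 5 treats the last two rows of the table, and Section 6 gives the consequences.

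## 2. SOME LEMMAS

In this section $\phi$ is continuous and convex, and $\{\phi\le0\}\neq\emptyset$. If $\phi(x)>0$, then $T_\phi x=x-d\nu$, where $d=\phi(x)/\|\phi'(x)\|$ and $\nu=\phi'(x)/\|\phi'(x)\|$. Whenever $\phi(p)\le0$, the subgradient inequality gives
$$
\langle\nu,x-p\rangle\ge d,\qquad\|T_\phi x-p\|^2\le\|x-p\|^2-d^2.\tag{2.1}
$$

The first lemma is elementary. What matters is that the radius does not depend on the centre.

**Lemma 2.1.** *There is $r>0$ such that $\partial\phi$ is bounded on $B(q,r)$ for every $q\in H$.*

*Proof.* Choose $r$ and $M$ with $\phi\le M$ on $B(0,4r)$. If $\|h\|\le2r$, then $\phi(q+h)\le(\phi(2q)+M)/2$. Since $\phi$ also has a continuous affine minorant, it is bounded on $B(q,2r)$. Hence $\partial\phi$ is bounded on $B(q,r)$. ■

The next lemma is a normalized form of the pseudomonotonicity of $\partial\phi$.

**Lemma 2.2.** *If $x_j\rightharpoonup x$, $\phi(x_j)>0$ and $\nu_j=\phi'(x_j)/\|\phi'(x_j)\|$, then $\liminf_j\langle\nu_j,x_j-x\rangle\ge0$.*

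*Proof.* Let $\phi(p)\le0$, $0<\varepsilon<1$ and $x_\varepsilon=(1-\varepsilon)x+\varepsilon p$. If $\phi(x)\le0$, then $\phi(x_\varepsilon)\le0$. Otherwise $\phi(x_\varepsilon)<\phi(x)\le\liminf\phi(x_j)$. In both cases $\phi(x_\varepsilon)<\phi(x_j)$ for large $j$, so $\langle\nu_j,x_j-x_\varepsilon\rangle\ge0$. Let $\varepsilon\to0$. ■

Let $(U(t))_{t\ge0}$ be the nonexpansive semigroup generated by $-\partial f$, where $f=\phi^+=\max\{\phi,0\}$; see [6]. It fixes every point of $\{\phi\le0\}$. The following estimate is in the spirit of the comparisons between discrete and continuous orbits in [10].

**Lemma 2.3.** *For $x,q\in H$, $g\in\partial f(x)$ and $\mu\ge0$,*
$$
\|x-\mu g-U(\mu)q\|^2\le\|x-q\|^2+\mu^2\|g\|^2.
$$

*Proof.* Put $q'=U(\mu)q$. For almost every $t$ we have $\frac{d}{dt}\|U(t)q-x\|^2\le2(f(x)-f(U(t)q))$, and $f(U(t)q)$ is nonincreasing. Hence $\|x-q'\|^2\le\|x-q\|^2+2\mu(f(x)-f(q'))$. Now expand the left side of the assertion and use $\langle g,x-q'\rangle\ge f(x)-f(q')$. ■

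The last lemma will be used to keep the iteration occupied in one coordinate for a prescribed time.

**Lemma 2.4.** *Let $a<b$ be positive integers, $M>0$, $s_a>0$, and*
$$
s_{n+1}=(1-\alpha_n-\alpha_n\gamma_n)s_n,\qquad a\le n<b.
$$
*Then $(1-\alpha_n)^2s_n\le s_{n+1}\le(1-\alpha_n)s_n$, and there is a convex function $E:\mathbb R\to\mathbb R$ such that*

(i) *$E(s)\le s-s_b$ for $s\le s_b$;*

(ii) *for $a\le n<b$, $E$ is affine near $s_n$, $E(s_n)>M$, and $E(s_n)/E'(s_n)=\alpha_ns_n$.*

*Proof.* The inequalities follow from $0<\gamma_n\le1-\alpha_n$. Put
$$
E(s)=\max_{a\le n<b}A_n\bigl(s-(1-\alpha_n)s_n\bigr).
$$
Choose $A_n\ge1$ by backward induction so that, at $s_n$, the $n$-th term exceeds $M$ and all later terms. The earlier terms are nonpositive at $s_n$, which gives (ii). Property (i) holds because $(1-\alpha_n)s_n\ge s_b$. ■

## 3. CONVERGENCE RESULTS

Let $(x_n)$ be generated by (1.1). Put $z=P_Su$ and fix $R>\max\{\|u-z\|,\|x_1-z\|\}$. Write
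$$
d_n^k=\|x_n-T_kx_n\|,\qquad D_n=\sum_k\theta_n^k(d_n^k)^2,\qquad\sigma_n=\frac{\gamma_n}{1-\alpha_n}\le1,
$$
and $y_n=x_n+\sigma_n\sum_k\theta_n^k(T_kx_n-x_n)$. Then $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. By (2.1) and convexity,
$$
\|y_n-p\|^2\le\|x_n-p\|^2-\sigma_nD_n\quad(p\in S),\qquad\|y_n-x_n\|^2\le\sigma_n^2D_n.
$$
It follows that $\|x_n-p\|\le\max\{\|u-p\|,\|x_1-p\|\}$ for $p\in S$. In particular $x_n\in B(z,R)$ and $D_n\le R^2$, and also
$$
\|x_{n+1}-z\|\le\|x_n-z\|+R\alpha_n.\tag{3.1}
$$
Summing $\|x_{n+1}-z\|^2\le\alpha_nR^2+\|x_n-z\|^2-\gamma_nD_n$ over an interval $J$ gives
$$
\sum_{n\in J}\gamma_nD_n\le R^2(1+\alpha(J)).\tag{3.2}
$$
We also use the standard inequality
$$
\|x_{n+1}-q\|^2\le(1-\alpha_n)\|y_n-q\|^2+2\alpha_n\langle u-q,x_{n+1}-q\rangle,\qquad q\in H.\tag{3.3}
$$

**Lemma 3.1.** *Assume (C1). Let $J_j=[a_j,b_j)$ be intervals with $a_j\to\infty$ and $\sup_j\alpha(J_j)<\infty$. Suppose that, for each $k$, the vectors $\phi_k'(x_n)$ with $n\in\bigcup_j[a_j,b_j]$ form a bounded set. Then*
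$$
\|x_{b_j}-z\|^2\le e^{-\alpha(J_j)}\|x_{a_j}-z\|^2+o(1).
$$

*Proof.* Fix $k$ and put $f_n=\phi_k^+(x_n)$. Below, $j$ is large and $C$ denotes constants independent of $j$. The numbers $f_n$ are bounded on $\bigcup_j[a_j,b_j]$, and for $n\in J_j$,
$$
f_n^2\le CD_n,\qquad|f_{n+1}-f_n|\le C\|x_{n+1}-x_n\|\le C\bigl(\alpha_n+\gamma_n\sqrt{D_n}\bigr).
$$
Hence $|f_{n+1}^2-f_n^2|\le C(\alpha_n+\gamma_nD_n)$. By (3.2),
$$
\sum_{n\in J_j}\gamma_nf_n^2\le C,\qquad\sum_{n\in J_j}|f_{n+1}^2-f_n^2|\le C.
$$

Given $h>0$, split $J_j$ into intervals $I$ with $h\le\alpha(I)\le2h$ and a remainder whose $\alpha$-sum is less than $h$. For $n\in I$,
$$
f_{n+1}^2\le\frac C{\gamma(I)}+\sum_{i\in I}|f_{i+1}^2-f_i^2|.
$$
By (C1), $\gamma(I)\to\infty$ uniformly as $j\to\infty$. Thus $\limsup_j\sum_{n\in J_j}\alpha_nf_{n+1}^2\le Ch$. Since $h$ is arbitrary,
$$
\sum_{n\in J_j}\alpha_n\phi_k^+(x_{n+1})^2\to0\quad\text{for every }k.\tag{3.4}
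$$

Let $\varepsilon>0$. The sets
$$
\{x\in B(z,R):\langle u-z,x-z\rangle\ge\varepsilon,\ \phi_k(x)\le1/l\text{ for }k\le l\}
$$
are weakly compact, decrease with $l$, and have empty intersection. So one of them is empty. For that $l$,
$$
\langle u-z,x-z\rangle\le\varepsilon+R^2l^2\sum_{k\le l}\phi_k^+(x)^2\quad\text{on }B(z,R).
$$
Iterate (3.3) with $q=z$, use (3.4), and let $\varepsilon\to0$. ■

**Theorem 3.1.** *If each $\phi_k$ is bounded on bounded sets and (C1) holds, then $x_n\to P_Su$.*

*Proof.* Each $\partial\phi_k$ is bounded on $B(z,R)$. Given $L>0$, apply Lemma 3.1 to intervals $[a,n)$ with $L\le\alpha([a,n))\le L+1$. This gives $\limsup\|x_n-z\|^2\le R^2e^{-L}$. ■

We now drop boundedness and assume one of the following.

- **(A)** The family is finite and $\operatorname{int}S\ne\emptyset$.
- **(B)** The family consists of one function $\phi$, and $U(t)q$ converges strongly as $t\to\infty$ for every $q\in H$.

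The next lemma is the main step. It says that a long run of small relaxation parameters forces approximate compactness, whatever the size of the subgradients.

**Lemma 3.2.** *Assume (A) or (B). Let $J_j=[a_j,b_j)$ satisfy $a_j\to\infty$, $L\le\alpha(J_j)\le L'$ and $\max_{n\in J_j}\gamma_n\to0$. Then for every $\varepsilon>0$ there is $q\in H$ with*
$$
\liminf_j\|x_{b_j}-q\|^2\le4R^2e^{-L}+\varepsilon.
$$

*Proof.* We pass to subsequences without changing notation. By (3.2), $\sum_{n\in J_j}\sigma_n^2D_n\to0$. When $\phi_k(x_n)>0$, let $\nu_n^k$ be the unit vector in the direction of $\phi_k'(x_n)$.

Put $l_n=\sigma_n\sum_k\theta_kd_n^k$ in case (A), and $l_n=0$ in case (B). There is a constant $C$ such that
$$
\sum_{n\in J_j}(l_n+\alpha_n)\le C\quad\text{for all }j.\tag{3.5}
$$
In case (A) this is the usual argument for Fejér monotone sequences (cf. [3]). If $B(p,s)\subset S$, then (2.1) applied to $p+s\nu_n^k$ gives $\langle\nu_n^k,x_n-p\rangle\ge d_n^k+s$. Therefore $\|y_n-p\|^2\le\|x_n-p\|^2-2sl_n$, and
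$$
\|x_{n+1}-p\|^2\le\alpha_n\|u-p\|^2+\|x_n-p\|^2-2sl_n.
$$
Summation gives (3.5).

Fix $\delta>0$, and put $\pi_n=\prod_{i=n}^{b_j-1}(1-\alpha_i)$ for $n\in[a_j,b_j]$. For large $j$ we have $e^{-2L'}\le\pi_n\le1$, and $\pi_{a_j}\le e^{-L}$. We proceed in rounds. A round starts from indices $c_j\in J_j$ and a point $q$ with $x_{c_j}\rightharpoonup q$. In the first round $c_j=a_j$.

*Comparison points.* For each $j$ set $q_{c_j}=q$. In case (A) let $q_{n+1}=q_n$. In case (B) write $y_n=x_n-\mu_n\phi'(x_n)$, with $\mu_n=0$ if $\phi(x_n)\le0$, and let $q_{n+1}=U(\mu_n)q_n$. In both cases the $q_n$ lie in a compact subset of $B(z,R)$ that does not depend on $j$.

Call $n$ *exceptional* if $\langle u-q_n,x_n-q_n\rangle>\delta$, or if, in case (A), $\langle\nu_n^k,x_n-q_n\rangle<-\delta$ for some $k$ with $\phi_k(x_n)>0$. Let $c_j'$ be the first exceptional index in $[c_j,b_j)$, or $b_j$ if there is none. For $c_j\le n<c_j'$,
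$$
\|y_n-q_{n+1}\|^2\le\|x_n-q_n\|^2+2\delta l_n+\sigma_n^2D_n.
$$
This follows by expanding the square in case (A), and from Lemma 2.3 in case (B). Apply (3.3) with $q_{n+1}$. The inner product there is at most $\delta$, except possibly at the last step, where it is at most $4R^2$. Consequently
$$
\pi_{c_j'}\|x_{c_j'}-q_{c_j'}\|^2\le\pi_{c_j}\|x_{c_j}-q\|^2+2\delta\sum_{c_j\le n<c_j'}(l_n+\alpha_n)+o(1).\tag{3.6}
$$

*Restarting.* We may assume that $x_{c_j'}\rightharpoonup q'$ and $q_{c_j'}\to\bar q$. If $c_j'=b_j$ for infinitely many $j$, we stop. Otherwise we may assume that the same inequality makes every $c_j'$ exceptional.

If it is the first inequality, then $\langle u-\bar q,q'-\bar q\rangle\ge\delta$. If it is the second, Lemma 2.2 gives $\limsup_j\langle\nu_{c_j'}^k,q'-\bar q\rangle\le-\delta$. Either way, $\|q'-\bar q\|\ge\delta':=\min\{\delta,\delta/(2R)\}$. Thus
$$
\|x_{c_j'}-q'\|^2=\|x_{c_j'}-q_{c_j'}\|^2-\|q'-\bar q\|^2+o(1)\le\|x_{c_j'}-q_{c_j'}\|^2-\delta'^2+o(1).
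$$
Start the next round from $c_j'$ and $q'$.

By (3.5) and (3.6), after $i$ restarts we have
$$
0\le4R^2e^{-L}+2\delta C-i\,e^{-2L'}\delta'^2.
$$
So the process stops. In the last round, the same inequalities give $\|x_{b_j}-\bar q\|^2\le4R^2e^{-L}+2\delta C+o(1)$ along a subsequence. Take $\delta=\varepsilon/(2C)$. ■

**Theorem 3.2.** *Assume (A) or (B). If (C1) and (C2) hold, then $x_n\to P_Su$.*

*Proof.* Choose $r$ as in Lemma 2.1 for all the $\phi_k$ at once, and let $L$ satisfy $4R^2e^{-L}<r^2$. By (C2) there are intervals $[a_j,b_j)$ with $2L+1\le\alpha([a_j,b_j))\le2L+2$ on which $\gamma_n\le1/j$. Since every $\gamma_n$ is positive, $a_j\to\infty$. Let $c_j$ be the first index with $\alpha([a_j,c_j))\ge L$. Then $\alpha([c_j,b_j))\ge L$.

The vectors $\phi_k'(x_n)$ with $n\in\bigcup_j[c_j,b_j]$ form a bounded set. Otherwise, along a subsequence, there are $n_j\in[c_j,b_j]$ and $k$ with $\|\phi_k'(x_{n_j})\|\to\infty$. But Lemma 3.2, applied to $[a_j,n_j)$, puts infinitely many $x_{n_j}$ in one ball of radius $r$. This contradicts Lemma 2.1.

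Lemma 3.1, applied to $[c_j,b_j)$, now gives $\limsup_j\|x_{b_j}-z\|^2\le R^2e^{-L}$. As $L$ may be arbitrarily large, $\liminf_n\|x_n-z\|=0$.

Suppose that $\limsup_n\|x_n-z\|>\rho$, where $0<\rho<r/2$. Choose new indices $c_j<b_j$ with $c_j\to\infty$ such that
$$
\|x_{c_j}-z\|\le\rho/2,\qquad\|x_n-z\|\le\rho\ \text{ on }[c_j,b_j),\qquad\|x_{b_j}-z\|>\rho.
$$
By (3.1), $\alpha([c_j,b_j))\ge h:=\rho/(2R)$, and $x_{b_j}\in B(z,r)$ for large $j$. Take $a_j\ge c_j$ with $h\le\alpha([a_j,b_j))\le h+1$. Lemmas 2.1 and 3.1 yield $\rho^2\le e^{-h}\rho^2$, which is impossible. ■

## 4. NECESSITY OF THE CONTROL CONDITIONS

From now on $\dim H=\infty$. Each example is built on a separable space and transferred to $H$ by composing with an orthogonal projection. Coordinates are written as superscripts.

**Proposition 4.1.** *Let $\|e\|=1$, $\phi_k=\langle\cdot,e\rangle$ for all $k$, and $u=x_1=e$. If $(x_n)$ converges weakly to a point of $S$, then (C1) holds.*

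*Proof.* We have $x_n=t_ne$ with $t_{n+1}=\alpha_n+\beta_nt_n>0$, so the hypothesis gives $t_n\to0$. For $J=[a,b)$ and $\varepsilon=\sup_{n\ge a}t_n$,
$$
\varepsilon\ge t_b-t_a\ge(1-\varepsilon)\alpha(J)-\varepsilon\gamma(J).
$$
Since $\varepsilon\to0$ as $a\to\infty$, (C1) follows. ■

**Theorem 4.2.** *Suppose that (C2) fails. Then there are a continuous convex function $\phi$ with $\inf\phi<0$ and points $u,x_1$ such that, with $\phi_k=\phi$ for all $k$, no weak cluster point of $(x_n)$ lies in $S$. Moreover, $\phi$ is affine near every $x_n$, so the selection plays no role.*

*Proof.* There are $c\in(0,1)$ and $L$ such that every interval with $\alpha$-sum at least $L$ contains an $n$ with $\gamma_n>c$. So we can choose $0=m_0<m_1<\cdots$ such that, for $k\ge1$, $\gamma_{m_k}>c$ and $J_k=(m_{k-1},m_k)$ satisfies $1\le\alpha(J_k)\le L+2$. Since $\sup\alpha_n<1$, there is $\omega\in(0,1)$ with $\prod_{n\in J_k}(1-\alpha_n)^2\ge\omega$ for all $k$.

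Let $e_0,e_1,\dots$ be the basis of $\ell^2$, and put
$$
\rho=\omega c/5,\qquad\varepsilon=\rho/2,\qquad g_k=e_0+\varepsilon e_k-e_{k+1}\quad(k\ge1).
$$
We first define the sequence, and then the function. Let $u=e_0$, $x_1=e_0+e_1$, and
$$
x_{n+1}=\alpha_ne_0+(1-\alpha_n)x_n-\gamma_n
\begin{cases}\alpha_nx_n^k\,e_k,&n\in J_k,\\ \Delta_kg_k,&n=m_k,\end{cases}
$$
where $\Delta_k=\langle g_k,x_{m_k}\rangle/(2+\varepsilon^2)$.

We check by induction that all coordinates lie in $[0,1]$, that $x_n^0\ge1/5$, and that $x_{m_k}^k\ge\rho$. At $n=m_k$ we have $x_n^0\ge1-e^{-1}>1/2$ and $x_n^{k+1}=0$. Hence $1/5\le\Delta_k\le(x_n^0+\varepsilon)/2$, and
$$
x_{n+1}^0\ge x_n^0-\Delta_k\ge\tfrac15,\qquad x_{n+1}^{k+1}\ge\tfrac c5,\qquad x_{n+1}^k\ge\tfrac12(1-\alpha_n)x_n^k.
$$
During $J_{k+1}$ the coordinate $x^{k+1}$ is multiplied by a factor of at least $\omega$. This completes the induction.

These estimates also show that $x^{j+1}/x^j$ is at least $\rho$ at time $m_{j+1}$, and at least $\varepsilon$ afterwards. Therefore
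$$
\langle g_k,x_{m_k}\rangle\ge x_{m_k}^0+\varepsilon\rho,\qquad\langle g_j,x_{m_k}\rangle\le x_{m_k}^0\quad(j\ne k).\tag{4.1}
$$

Apply Lemma 2.4 on $J_k$ to $s_n=x_n^k$, with $M=2$, and call the resulting function $E_k$. Define
$$
\phi(x)=\sup_{k\ge1}\max\{\langle g_k,x\rangle,\,E_k(x^k)\}.
$$
We have $E_k(s)\le0$ for $s\le\rho$. Hence, near any point, all but finitely many $E_k(x^k)$ are nonpositive. So $\phi$ is convex and locally bounded above, and thus continuous. Also $\phi(-e_0)\le-\rho$.

If $n\notin J_k$, then $x_n^k\le x_{m_k}^k$, so $E_k(x_n^k)\le0$. It follows from Lemma 2.4 and (4.1) that $\phi(x)=E_k(x^k)$ near $x_n$ for $n\in J_k$, and that $\phi(x)=\langle g_k,x\rangle$ near $x_{m_k}$. Thus $(x_n)$ is the sequence (1.1).

Finally, $\langle g_k,x\rangle\to x^0$ for every $x$, so $S\subset\{x^0\le0\}$. But $x_n^0\ge1/5$ for all $n$. ■

**Remark 4.1.** The failure is caused by the anchor. For this $\phi$, the orbits of $T_\phi$ are Fejér monotone with respect to a set with nonempty interior, so they converge strongly [3]. Their limits lie in $S$ because $\partial\phi$ is locally bounded.

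## 5. SYSTEMS FOR WHICH NO PARAMETERS SUFFICE

### 5.1. Infinite families

**Theorem 5.1.** *For all parameters satisfying (1.2) and all weights $(\lambda_k)$, there are continuous convex functions $\phi_1,\phi_2,\dots$ with $\operatorname{int}S\ne\emptyset$, selections, and points $u,x_1$ such that $(x_n)$ does not converge weakly to a point of $S$.*

*Proof.* By Proposition 4.1 we may assume (C1).

For an index $l$, consider (1.1) in the $(t,s)$-plane with anchor $(1,0)$, where the $l$-th function is $t-s$ and all the others equal $-1$. Call this the planar iteration of index $l$. By Theorem 3.1 it converges to $(\frac12,\frac12)$, and its $n$-th step is a $(1-\alpha_n)$-Lipschitz map. So we can choose $1=n_1<n_2<\cdots$ with the following property. Every orbit of the planar iteration of index $n_k$ that lies in $B(0,2)$ at time $n_k$ is within $1/8$ of $(\frac12,\frac12)$ at all times $n\ge n_{k+1}$.

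Work in $\mathbb R^3\times\ell^2$, with coordinates $t^0,t^1,t^2,x^1,x^2,\dots$, and read the index of $t^k$ modulo $3$. Put $L_i=16n_{i+2}$ and
$$
E_i(s)=(8s^+)^{L_i}-1,\qquad\psi_k(x)=\max\Bigl\{t^k-x^k,\ \sup_{i\ge k+2}E_i(x^i)\Bigr\}.
$$
Near any point only finitely many $E_i(x^i)$ are positive, so $\psi_k$ is continuous. Where $\psi_k>0$, select the gradient of a term that attains the maximum.

Let $\phi_{n_k}=\psi_k$, let all other functions equal $-1$, and let $u=x_1=(1,1,1;0)$. Then
$$
B(-u,\tfrac18)\subset S\subset\{t^0,t^1,t^2\le0\}.
$$
Since $0\in S$, we have $\|x_n\|\le\sqrt3$. Since $\psi_i$ has weight zero before time $n_i$, we have $x_n^i=0$ for $n\le n_i$.

We claim that
$$
t_n^k\ge\tfrac14\ \text{ and }\ x_n^k\ge\tfrac14\qquad\text{for }n_{k+1}\le n\le n_{k+2}.\tag{5.1}
$$
We use induction on $k$ and, for fixed $k$, on $n$. Consider a step $n\in[n_k,n_{k+2})$.

- The functions $\psi_j$ with $j\ge k+2$ have weight zero.
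- The mapping $T_{\psi_k}$ acts as the projection onto $\{t^k\le x^k\}$, because $x_n^i=0$ for $i\ge k+2$.
- For $j\in\{k-2,k-1,k+1\}$, the term $t^j-x^j$ involves neither $t^k$ nor $x^k$.
- For $j\le k-3$, that term is not selected. Indeed, by induction $x_n^{k-1}\ge1/4$ or $x_n^k\ge1/4$, so $\psi_j(x_n)\ge3>t_n^j-x_n^j$.

A step along $E_i$ changes only $x^i$, and by at most $2/L_i$. Thus $(t_n^k,x_n^k)$ follows the planar iteration of index $n_k$ with an error of at most $2/L_k$ per step. The accumulated error is at most $2n_{k+2}/L_k=1/8$, which proves (5.1).

By (5.1), no weak cluster point of $(x_n)$ lies in $S$. ■

### 5.2. Two functions

We need a function whose subgradient projection carries a vector to infinity with little loss of norm. Rotating through successive coordinate planes is Baillon's idea [1]. The version below also has a monotone quantity that survives arbitrary relaxation.

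For $w=(w^0,w^1,\dots)\in\ell^2$, let $Q_kw$ be obtained by setting the coordinates $0,\dots,k-1$ to zero, and put $|w|_k=\|w-Q_kw\|$. Inequalities between vectors are coordinatewise.

**Lemma 5.1.** *There are a $1$-Lipschitz convex function $F:\ell^2\to[0,\infty)$ with $F(0)=0$, a subgradient projection $G$ of $F$, and a norm $\Phi$ on $\ell^2$ with the following properties.*

(i) *$|w^0|\le\Phi(w)\le2\|w\|$, and $\Phi$ is nondecreasing on the positive cone.*

(ii) *If $w\ge0$ and $w'$ lies on the segment $[w,Gw]$, then $w'\ge0$, $\Phi(w')\ge\Phi(w)$, and $|w'|_k\le|w|_k$ for all $k$.*

(iii) *$\eta(k,\varepsilon):=\inf\{F(w):w\ge0,\ \|w\|\le1,\ |w|_k\ge\varepsilon\}>0$ for $k\ge1$ and $0<\varepsilon\le1$.*

*Proof.* For $j\ge0$ put $p_j=2^{j+4}$ and
$$
f_j(w)=\max_{0\le q\le1}q^{p_j}\bigl[(1+p_j(1-q))w^j-p_jq\,w^{j+1}\bigr].
$$
This function is nonnegative, sublinear and $(2p_j+1)$-Lipschitz. Let $w\ge0$, and abbreviate $\xi=w^j$, $\zeta=w^{j+1}$, $p=p_j$. If $\xi=0$, then $f_j(w)=0$. If $\xi>0$, the maximum is attained at $q=\xi/(\xi+\zeta)$. Then $f_j(w)=\xi q^p$, and a positive multiple of
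$$
g=(\xi+(p+1)\zeta)e_j-p\xi e_{j+1}
$$
is a subgradient of $f_j$ at $w$.

Let $\kappa_0=1/(2p_0+1)$, $\kappa_{j+1}=\kappa_j(p_j+1)^{-p_j-1}$, and $F=\max_j\kappa_jf_j$. Then $F$ is $1$-Lipschitz. Property (iii) follows from $f_j(w)\ge w^j(w^j/2)^{p_j}$ for $w\ge0$ with $\|w\|\le1$.

Next, let $\omega_0=1$, $\omega_{j+1}=(1+3/p_j)\omega_j$, and
$$
h_j(w)=\sqrt{(w^j)^2+(w^{j+1})^2}+\frac2{p_j}|w^{j+1}|,\qquad\Phi=\sup_j\omega_jh_j.
$$
Since $\omega_j\le e^{3/8}$, property (i) holds.

Let $w\ge0$ and $F(w)>0$. Select the subgradient above for an index $j$ with $F(w)=\kappa_jf_j(w)$. By homogeneity, $Gw$ is the projection of $w$ onto $g^\perp$. Its coordinates $j$ and $j+1$ form a nonnegative multiple of $(p\xi,\xi+(p+1)\zeta)$. Hence $w'\ge0$. The step decreases $\xi$ and $\xi^2+\zeta^2$, so it increases no $|w|_k$.

The derivative of the convex function $h_j$ at $w$ in the direction $-g$ is
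$$
2\xi-\frac{\xi(\xi+\zeta)}{\sqrt{\xi^2+\zeta^2}}\ge0.
$$
Thus $h_i(w')\ge h_i(w)$ for every $i\ne j-1$. If $j\ge1$, then $w^{j-1}\le w^j/p_{j-1}$, since otherwise $\kappa_{j-1}f_{j-1}(w)>\kappa_jw^j\ge F(w)$. Therefore $\omega_{j-1}h_{j-1}(w)\le\omega_jh_j(w)$. This gives $\Phi(w')\ge\Phi(w)$. ■

**Theorem 5.2.** *Let $m\ge2$. For all parameters satisfying (1.2) and all weights $\theta_1,\dots,\theta_m$, there are continuous convex functions $\phi_1,\dots,\phi_m$ with $S\ne\emptyset$, selections, and points $u,x_1$ such that $(x_n)$ does not converge weakly to a point of $S$.*

*Proof.* By repeating a function we may assume $m=2$, and by Proposition 4.1 we may assume (C1). Put $\theta=\min\{\theta_1,\theta_2\}$.

The iterate will have two components, $v$ and $w$. While one is carried far out, it slows down the mapping that acts on the other, and the anchor refills that other component. Then the roles change.

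*Step 1. The functions.* Put
$$
\Gamma_0=\frac{68}{\theta\,\eta(1,2^{-7})^2},\qquad r=\frac1{64(\Gamma_0+1)}<2^{-7},\qquad\Gamma_k=\frac{68}{\theta r^2\eta(k,r/8)^2}\quad(k\ge1).
$$
The sequence $(\Gamma_k)$ is nondecreasing. Choose $1<N_1<N_2<\cdots$ such that $\alpha_n\le r/32$ for $n\ge N_1$, and such that every interval $J\subset[N_k,\infty)$ with $\alpha(J)\ge r/16$ has $\gamma(J)>\Gamma_k$. Choose $M_k$ with $\alpha([N_k,M_k))\ge1$. Then choose increasing exponents $L_k$ with
$$
L_k\ge2^{k+6}(\Gamma_{k+1}+M_{k+1}+1),\qquad2^{L_{k+1}}>r^{-L_k}.
$$
In particular $L_1\ge1/r$. On $\ell^2$ define
$$
W(w)=\max\Bigl\{\|Q_1w\|,\ r\sup_{k\ge1}\bigl(\|Q_kw\|/r\bigr)^{L_k}\Bigr\}.
$$
This convex function is continuous, because near any point $\|Q_kw\|<r$ for all large $k$. On $\ell^2\times\ell^2$ let $u=(e_0,e_0)$ and
$$
\phi_1(v,w)=\max\{\tfrac r4F(v),W(w)\},\qquad\phi_2(v,w)=\max\{\tfrac r4F(w),W(v)\}.
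$$
Then $0\in S\subset\{v^0\le0,\ w^0\le0\}$.

Select subgradients so that $T_1$ acts in one of three ways.

- (a) If $\frac r4F(v)\ge W(w)$, it replaces $v$ by $Gv$.
- (b) Otherwise, if $\|Q_1w\|\le r$, it replaces $w$ by $w-Q_1w$.
- (c) Otherwise, it replaces $w$ by $w-Q_kw/L_k$, where $k$ attains the supremum in $W(w)$.

Define $T_2$ symmetrically. The set where $v,w\ge0$ and $\|v\|,\|w\|\le1$ is invariant under (1.1), and we work in it. There, (a) requires $\|Q_1w\|\le r/4$, while (b) and (c) move $w$ by at most $r$ and do not change $w^0$. Also, step $n$ of (1.1) increases $\|v\|$, $\|w\|$ and each $|w|_k$ by at most $\alpha_n$.

*Step 2. A dissipation estimate.* Let $r\le\rho\le1$ and $\eta>0$. Let $J$ be an interval with $\alpha(J)\le\rho$ on which $\|Q_1v_n\|\le r$, $\|v_n\|\le\rho$ and $F(w_n)\ge\eta$. We claim that
$$
\gamma(J)\le\frac{68\rho^2}{\theta r^2\eta^2}.\tag{5.2}
$$
At each $n\in J$, the mapping $T_2$ either moves $w_n$ by at least $\eta$, or moves $v_n$ by at least $r\eta/4$. If $c_n$ is the distance by which it moves $v_n$, then
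$$
\|v_{n+1}\|^2\le\|v_n\|^2-\theta\gamma_nc_n^2+2\rho\alpha_n+\alpha_n^2.
$$
So $\theta\sum_{n\in J}\gamma_nc_n^2\le4\rho^2$. The same argument for $w$ gives the bound $4$. Hence
$$
\gamma(J)\le\frac4{\theta\eta^2}+\frac{64\rho^2}{\theta r^2\eta^2},
$$
which implies (5.2).

*Step 3. One cycle.* Suppose that at some time $\tau\ge N_1$,
$$
w_\tau^0\ge\tfrac12,\qquad\|v_\tau\|\le\tfrac r2.\tag{5.3}
$$
We show that either $v_n^0\ge1/2$ for all large $n$, or (5.3) holds at a later time with $v$ and $w$ exchanged.

Let $K$ satisfy $N_K\le\tau<N_{K+1}$, and put $s(n)=\gamma([\tau,n))$. Let $\tau_1$ and $\tau_2$ be the first indices $n$ at which $\alpha([\tau,n))$ reaches $r/4$ and $1$, respectively. Then
$$
\alpha([\tau,\tau_1))<r/2,\qquad s(\tau_1)>\Gamma_K,\qquad\tau_2\le M_{K+1}.
$$
Let $\tau'\le\infty$ be the first index $n\ge\tau_1$ at which $T_1$ acts by (a). We have $\|v_n\|\le r$ on $[\tau,\tau_1]$, and $\|Q_1v_n\|$ is nonincreasing on $[\tau_1,\tau']$. Thus $\|Q_1v_n\|\le r$ on $[\tau,\tau']$.

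For $n\in[\tau,\tau']$ we claim that
$$
\begin{aligned}
&|w_n|_k\le r/4&&\text{if }1\le k\le K\text{ and }s(n)>\Gamma_k,\\
&w_n^0\le2^{-6}&&\text{if }s(n)>\Gamma_0.
\end{aligned}\tag{5.4}
$$
For the first line, let $i$ be the largest index with $\gamma([i,n))>\Gamma_k$. The choice of $N_k$ gives $\alpha([i,n))<r/8$. By (5.2) with $\rho=1$, some $l\in[i,n)$ has $|w_l|_k<r/8$. Hence $|w_n|_k\le r/4$.

For $n\ge\tau_1$ the second line follows from the first. For $n\le\tau_1$, apply (5.2) to $[\tau,n)$ with $\rho=r$. Some $l\in[\tau,n)$ has $w_l^0<2^{-7}$, and so $w_n^0\le2^{-7}+r/2\le2^{-6}$.

Next we prove by induction that
$$
\|w_n\|\ge2^{-5}\qquad\text{for }\tau\le n\le\min\{\tau_2,\tau'\}.\tag{5.5}
$$
Assume this for $\tau\le i<n$, and let $d_i\le r$ be the distance by which $T_1$ moves $w_i$. By (5.4), $\|Q_1w_i\|\ge2r$ if $s(i)>\Gamma_0$. Likewise, $\|Q_kw_i\|\ge2r$ if $2\le k\le K$ and $s(i)>\Gamma_k$.

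Whenever $\|Q_kw_i\|\ge2r$, the choice of exponents forces $T_1$ to act by (c) with an index at least $k$. Then $d_i\le1/L_k$. Grouping the indices $i$ according to the value of $s(i)$, we get
$$
\sum_{\tau\le i<n}\gamma_id_i\le r(\Gamma_0+1)+\sum_{k=1}^{K-1}\frac{\Gamma_{k+1}+1}{L_k}+\frac{M_{K+1}}{L_K}\le2^{-5}.
$$
The vector $w_{i+1}$ is within $\gamma_id_i$ of $\alpha_ie_0+(1-\alpha_i)w'$ for some $w'\in[w_i,Gw_i]$. Lemma 5.1 therefore gives
$$
\Phi(w_{i+1})\ge(1-\alpha_i)\Phi(w_i)-2\gamma_id_i.
$$
Since $\prod_{\tau\le i<\tau_2}(1-\alpha_i)\ge1/4$ and $\Phi(w_\tau)\ge1/2$, we obtain $\Phi(w_n)\ge2^{-3}-2^{-4}=2^{-4}$. This proves (5.5).

By (5.4) and (5.5), $\|Q_1w_n\|>r/4$ for $\tau_1\le n\le\min\{\tau_2,\tau'\}$. So (a) cannot occur for $T_1$ at these times, and $\tau'>\tau_2$. On $[\tau_1,\tau')$ only the anchor changes $v^0$. Hence
$$
v_n^0\ge1-e^{-(1-r/2)}>\tfrac12\qquad\text{for }\tau_2\le n\le\tau'.
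$$
If $\tau'=\infty$, this is the first alternative. If $\tau'<\infty$, then $\|Q_1w_{\tau'}\|\le r/4$ by (a), and $w_{\tau'}^0\le r/4$ by (5.4). This is the second alternative.

By symmetry, once (5.3) holds we have $v_n^0+w_n^0\ge1/2$ for infinitely many $n$. Thus $(x_n)$ does not converge weakly to a point of $S$.

*Step 4. The start.* It remains to arrange (5.3) at $\tau=N_1$. Define $(v_n,w_n)$ for $n\le N_1$ backwards from $(v_{N_1},w_{N_1})=(0,e_0)$ by
$$
(v_{n+1},w_{n+1})=\alpha_nu+(1-\alpha_n)(v_n,w_n).
$$
Add a real coordinate $s$, with anchor component $0$ and initial value $1$. Take $E$ from Lemma 2.4 on $[1,N_1)$, with $M$ larger than all the values $\phi_k(v_n,w_n)$ for $n<N_1$.

Replace $\phi_k$ by $\max\{\phi_k,E(s)\}$, keeping the old selection wherever $\phi_k\ge E(s)$. The origin is still feasible. Before time $N_1$ both mappings move only $s$. From time $N_1$ on, $E(s_n)\le0\le\phi_k$, so the new term has no effect. ■

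## 6. CONSEQUENCES

Fix the parameters and the weights. Say that (1.1) *converges on a class* of systems if $x_n\to P_Su$ for every system in the class, all selections, and all $u,x_1\in H$.

**Theorem 6.1.** *Let $\dim H=\infty$ and assume (1.2). For consistent systems of continuous convex inequalities, the following hold.*

(1) *On the class of systems of a given finite or countable size whose functions are bounded on bounded sets, (1.1) converges if and only if (C1) holds.*

(2) *For each $m\ge1$, on the class of systems of $m$ functions with $\operatorname{int}S\ne\emptyset$, it converges if and only if (C1) and (C2) hold.*

(3) *For each $m\ge2$, it does not converge on the class of all systems of $m$ functions.*

(4) *It does not converge on the class of infinite systems with $\operatorname{int}S\ne\emptyset$.*

*All four statements remain true if $x_n\to P_Su$ is replaced by weak convergence to some point of $S$.*

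*Proof.* Sufficiency is given by Theorems 3.1 and 3.2. The remaining assertions follow from Proposition 4.1 and Theorems 4.2, 5.1 and 5.2, in which even weak convergence to a point of $S$ fails. ■

**Corollary 6.2.** *Let $\phi$ be an even continuous convex function with $\phi(0)\le0$. If (1.2), (C1) and (C2) hold, then*
$$
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nT_\phi x_n
$$
*converges strongly to the projection of $u$ onto $\{\phi\le0\}$.*

*Proof.* By Bruck's theorem [7], the subgradient flow of an even proper lower semicontinuous convex function converges strongly. So (B) holds, and Theorem 3.2 applies. ■

For example, Corollary 6.2 applies to the function of [4] with $\alpha_n=1/(n+1)$ and $\gamma_n=(1-\alpha_n)/\sqrt n$. The iteration stores only $u$ and $x_n$.

**Remark 6.1.** Theorem 4.2 above shows that Corollary 6.2 of [12] is false as stated, even when all the functions coincide and satisfy Slater's condition. Since $T_\phi$ is firmly quasi-nonexpansive, the choice $\beta_n=0$ also contradicts Theorem 4.3 of [12], and Theorem 4.2 of [12] under its alternative (iii).

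The gap is in [12, Proposition 4.1(4)]. It applies [12, Proposition 3.2], which rests on the demiclosedness principle for nonexpansive mappings [9], to mappings that are only quasi-nonexpansive. The main result [12, Theorem 3.1] is not affected. Its application to subgradient projections is valid for functions bounded on bounded sets, for which demiclosedness holds [5, Lemma 5.1].

**Remark 6.2.** For one arbitrary continuous convex function, (C1) and (C2) are necessary by Section 4, and they are sufficient under (B). Condition (B) is a real restriction, in view of examples of Baillon's type [1]. We do not know whether it can be removed in this case.

## REFERENCES

1. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, **28** (1978), 369-376.
2. P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).
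3. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, **38** (1996), 367-426.
4. H. H. Bauschke, J. Chen and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, *J. Nonlinear Convex Anal.*, **15** (2014), 129-135.
5. H. H. Bauschke, C. Wang, X. Wang and J. Xu, On subgradient projectors, arXiv:1403.7135 (2014).
6. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
7. R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.*, **18** (1975), 15-26.
8. V. Colao and K. R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906 (2026).
9. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.
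10. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.
11. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
12. H. Khatibzadeh and S. Ranjbar, Halpern type iterations for strongly quasi-nonexpansive sequences and its applications, *Taiwanese J. Math.*, **19** (2015), 1561-1576.
13. P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.*, **59** (2010), 74-79.
14. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.*, **9** (1969), 14-29.
15. I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, *Numer. Funct. Anal. Optim.*, **25** (2004), 619-655.
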